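# The Communication Complexity of Federated Learning under the Kurdyka–Łojasiewicz Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the Kurdyka–Łojasiewicz (KL) inequality with exponent $\alpha$, the iterates of federated splitting methods converge linearly if $\alpha=1/2$, and at the rate $t^{-(1-\alpha)/(2\alpha-1)}$ if $\alpha\in(1/2,1)$. We ask whether any protocol can do better, given unlimited local computation and arbitrary encodings.

Consider $p$ agents in dimension $n$, with an objective that satisfies a global KL inequality with condition number $\kappa$. Put $\Gamma=\log(1/\varepsilon)$ for $\alpha=1/2$ and $\Gamma=\varepsilon^{-(2\alpha-1)/(1-\alpha)}$ otherwise. We prove that coming within a small distance $\varepsilon$ of a solution takes $\Theta(n\sqrt p\,\kappa\Gamma)$ bits from the agents. It takes $\Theta(\kappa\Gamma)$ rounds even if $\exp(cn/\log n)$ bits may be sent. These bounds lose no logarithms. They hold when $\kappa\ge C\sqrt p$ and $np\kappa\Gamma\le\exp(cn/\log n)$.

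For $\alpha>1/2$ and any $\eta>0$, we also construct one random problem, in a sufficiently large fixed dimension, on which every protocol with messages of bounded length almost surely fails to improve the exponent by more than $\eta$.

## 1. Introduction

In federated learning (FL), $p$ agents and a server solve
$$\min_{x\in\mathbb R^n}\ \Psi(x):=\sum_{i=1}^p f_i(x)+g(x).\tag{1}$$
Agent $i$ holds the smooth, possibly nonconvex loss $f_i$. The regularizer $g$ is proper, closed and convex. Since communication is expensive, methods such as FedPD (Zhang et al., 2021) and FedDR (Tran-Dinh et al., 2021) solve a local subproblem between consecutive messages.

Our starting point is the analysis of FIAME (Anonymous, n.d.), an inexact federated ADMM with a relative error test. That work goes beyond small gradients and asks how fast the model at the server converges. Assuming the KL property for a potential function, it obtains the classical rates of Attouch & Bolte (2009).

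The proximal gradient method has the same rates and solves no local subproblem. It is therefore unclear whether these rates describe the methods or the problem. For a strongly convex objective, acceleration improves the linear rate. On $|x|^{1/(1-\alpha)}$, the standard example for the sublinear rate, a line search finds the solution at once. A federated agent can do much more than either of these, since it knows its entire loss and may send any description of it. We show that in the worst case this freedom does not improve the KL rates.

### 1.1. Our Contributions

We work with a KL inequality for $\Psi$ that holds with uniform constants (Definition 2.1), and with messages of finitely many bits.

- **The complexity.** If $\kappa\ge C\sqrt p$ and $np\kappa\Gamma\le\exp(cn/\log n)$, a small accuracy $\varepsilon$ costs $\Theta(n\sqrt p\,\kappa\Gamma)$ bits. It costs $\Theta(\kappa\Gamma)$ rounds among protocols that send at most $\exp(cn/\log n)$ bits (Theorems 3.1 and 4.1). The constants depend only on $\alpha$.
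- **An optimal method.** One method attains both bounds. As in FIAME, its errors are measured relative to recent steps. Here the errors come from quantization.
- **A single hard problem.** KL theorems concern a fixed problem as $t\to\infty$, so a lower bound whose dimension grows with $t$ does not settle their optimality. For $\alpha>1/2$, Theorem 4.2 gives an almost sure lower bound for all large $t$ in a fixed dimension. Its loss in the exponent can be made arbitrarily small by taking that dimension large.

### 1.2. Related Work

Table 1 compares our results with the closest lower bounds.

*Table 1. Lower bounds. NC = smooth nonconvex, without a KL assumption.*

| Work | Problems | Algorithms | Resource |
|---|---|---|---|
| Tsitsiklis & Luo (1987); Korhonen & Alistarh (2021) | convex quadratic | general protocols | bits |
| Zhang et al. (2021); Tyurin (2025) | NC | span or zero-respecting | rounds; time |
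| Yue et al. (2023); Masiha et al. (2026); Peng et al. (2026) | KL | first-order | oracle calls |
| Zhou et al. (2026); Ou (2027) | NC, fixed dimension | first-order | oracle calls |
| This paper | KL | general protocols | bits and rounds |

**Communication lower bounds.** The unconditional bounds of Tsitsiklis & Luo and of Korhonen & Alistarh are logarithmic in the accuracy. The latter authors leave open the dependence on the condition number. We determine it for the KL class, though not for their smaller, strongly convex class. The round bounds of Arjevani & Shamir (2015) and Zhang et al. restrict the vectors that an agent may form.

**Oracle lower bounds.** Yue et al. treat $\alpha=1/2$, and Masiha et al. treat the other exponents. Peng et al. treat finite sums with $\alpha=1/2$, using a weak signal spread over the components and stages of decreasing scale. Both ideas have counterparts below. Zhou et al. and Ou show that gradient descent is optimal for stationarity already in a fixed dimension. None of these results bounds communication, because an agent needs no queries to learn its own loss.

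**Techniques.** We use pointer chasing (Nisan & Wigderson, 1993) along a verifiable line (Bitansky et al., 2015). Paths were embedded in continuous landscapes by Vavasis (1993) and Hubáček & Yogev (2017). Coordinates in which players must announce private data come from Babichenko & Rubinstein (2020). Our algorithm combines PAGE (Li et al., 2021), random rounding (Alistarh et al., 2017) and compression of gradient differences (Mishchenko et al., 2019).

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $d(x,\mathcal A)$ for the distance to a set. A function is *$L$-smooth* if its gradient is $L$-Lipschitz. Put $\partial\Psi=\sum_i\nabla f_i+\partial g$, $\Delta(x)=\Psi(x)-\inf\Psi$ and $\mathcal X^*=\operatorname{Argmin}\Psi$.

**Definition 2.1.** For $\alpha\in[1/2,1)$, the class $\mathcal K(n,p,\alpha,\kappa)$ consists of the problems (1) in which each $f_i$ is $(\kappa/p)$-smooth, $\|\nabla f_i(0)\|\le\kappa/p$, $\Delta(0)\le1$, and
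$$d(0,\partial\Psi(x))\ge\min\{\Delta(x),1\}^\alpha\qquad\text{for all }x.\tag{2}$$

The constants equal to one are a normalization. Total smoothness $L$, initial gap $\Delta_0$ and KL constant $\mu$ rescale to $\kappa=L\Delta_0^{1-2\alpha}/\mu^2$. The bound on $\nabla f_i(0)$ only limits the cost of the first messages. Throughout,
$$\Gamma(\varepsilon)=\begin{cases}\log(1/\varepsilon),&\alpha=1/2,\\ \varepsilon^{-(2\alpha-1)/(1-\alpha)},&\alpha>1/2.\end{cases}$$

**Definition 2.2.** In each round of a *protocol*, the server broadcasts anything it knows, free of charge, and requests some number of bits from each agent. The agents reply simultaneously. A reply is any measurable function of the agent's loss, the history and shared randomness. The server knows $g$ and produces the estimates. We count the rounds and reply bits in the worst case. A protocol has *accuracy $\varepsilon$* if, on every problem in the class, its output $y$ satisfies $d(y,\mathcal X^*)\le\varepsilon$ with probability at least $2/3$.

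The following standard error bound is proved in Appendix A.1.

**Lemma 2.3.** *Under (2), $d(x,\mathcal X^*)\le\Delta(x)^{1-\alpha}/(1-\alpha)$ whenever $\Delta(x)\le1$.*

## 3. A Federated Method with Relative-Error Messages

For $\|v\|\le\rho$, let $\mathcal Q(v;\rho)$ round each coordinate of $v$, randomly and without bias, to a neighbouring multiple of $\rho/(2\sqrt n)$. Set $\mathcal Q(0;0)=0$. The error is at most $\rho/2$. The resulting integer vector has $\ell_1$-norm at most $3n$, so a unary code with signs uses at most $5n$ bits.

**Algorithm 1.**

1. Set $B=\lceil\sqrt p\rceil$, $y^0=0$, $r=1$ and $v_i=0$ for all $i$.
2. In a *refresh at $y$*, every agent sends $\mathcal Q(\nabla f_i(y)-v_i;\kappa r/p)$, which is added to $v_i$. The server sets $v=\sum_iv_i$ and halves $r$. Refresh $1+\lceil\log_2(\kappa/\sqrt p)\rceil$ times at $y^0$.
3. For $t=0,1,\dots$, set
$$y^{t+1}=\operatorname{Prox}_{g/(52\kappa)}\big(y^t-v/(52\kappa)\big),\qquad D=\|y^{t+1}-y^t\|,\qquad r\leftarrow r+D.$$
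With probability $1/B$, refresh at $y^{t+1}$. Otherwise draw $B$ agents uniformly and independently. Each sends $\mathcal Q(\nabla f_i(y^{t+1})-\nabla f_i(y^t);\kappa D/p)$, and the server adds $p/B$ times the sum of these messages to $v$.

The method maintains $\|\nabla f_i(y)-v_i\|\le\kappa r/p$ at the current point, so it is well defined. The next theorem is proved in Appendix A.2.

**Theorem 3.1.** *Let $\kappa\ge\sqrt p$ and $\varepsilon\le1/2$. On every problem in $\mathcal K(n,p,\alpha,\kappa)$, with probability at least $4/5$, we have $d(y^t,\mathcal X^*)\le\varepsilon$ for all $t\ge C\kappa\Gamma(\varepsilon)$. Truncating Algorithm 1 gives a protocol of accuracy $\varepsilon$ with $O(\kappa\Gamma(\varepsilon))$ rounds and $O(n\sqrt p\,\kappa\Gamma(\varepsilon))$ bits. The constants depend only on $\alpha$.*

## 4. Lower Bounds for Arbitrary Protocols

Our main result matches both bounds of Theorem 3.1. Its proof is given in Appendix B.

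**Theorem 4.1.** *For each $\alpha\in[1/2,1)$ there are $c,C>0$ with the following property. Suppose that $n\ge C$, $p\ge2$, $\varepsilon\le c$ and $np\kappa\Gamma(\varepsilon)\le\exp(cn/\log n)$. Consider any protocol of accuracy $\varepsilon$ on $\mathcal K(n,p,\alpha,\kappa)$.*

*(i) If $\kappa\ge C\sqrt p$, it uses at least $c\,n\sqrt p\,\kappa\Gamma(\varepsilon)$ bits.*

*(ii) If $\kappa\ge C$ and it uses at most $\exp(cn/\log n)$ bits, it uses at least $c\,\kappa\Gamma(\varepsilon)$ rounds.*

*Both statements hold already for problems with $g=0$ and exactly one stationary point.*

By Lemma 2.3 and the proof of Theorem 3.1, the same bounds describe the cost of reaching $\Delta(y)\le\varepsilon$, with $\Gamma(\varepsilon^{1-\alpha})$ in place of $\Gamma(\varepsilon)$.

The proof has three steps. First we define a hidden line on which each step costs a round or $\Omega(np)$ bits. Next we turn $k$ steps of the line into a smooth function, called a *lock*, whose gradient is small only at points that reveal the last step. A lock reuses its coordinates recursively and loses only a summable fraction of its range at each level. Finally we nest infinitely many locks at decreasing scales. This produces the KL inequality, and each lock hides the next digits of the minimizer.

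### 4.1. Convergence Rates on a Single Problem

**Theorem 4.2.** *Let $\alpha\in(1/2,1)$, $\eta>0$ and $k_0\ge0$. There are $n_0$ and $\kappa$ such that, for all $n\ge n_0$ and $p\ge2$, some random problem in $\mathcal K(n,p,\alpha,\kappa)$ has $g=0$, a unique stationary point $x^*$, and the following property. For every protocol that uses $O(t^{k_0})$ bits in round $t$, the estimates $y^t$ after $t$ rounds satisfy, almost surely,*
$$\|y^t-x^*\|\ge t^{-\frac{1-\alpha}{2\alpha-1}-\eta}\qquad\text{for all large }t.$$

**Remark 4.3.** Theorem 4.9(iii) of Anonymous (n.d.) states the exponent $1/(4\alpha-2)$, while its proof yields the smaller exponent $(1-\alpha)/(2\alpha-1)$. When $\alpha$ is the KL exponent of the objective, Theorem 4.2 shows that no protocol with messages of bounded length attains the larger exponent in general.

## 5. Conclusion

Within the stated ranges, the KL rates are limits on communication, and local computation cannot improve them. Our hard problems have Lipschitz gradients but infinitely many scales, and we make no claim about semialgebraic problems. We also leave open whether $\eta$ can be removed from Theorem 4.2.

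## References

Alistarh, D., Grubic, D., Li, J., Tomioka, R., and Vojnovic, M. QSGD: Communication-efficient SGD via gradient quantization and encoding. *NeurIPS*, 2017.

Anonymous. Federated inexact alternating direction method of multipliers with mixed error criteria for federated learning. Manuscript submitted to ICML, n.d.

Arjevani, Y. and Shamir, O. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

Attouch, H. and Bolte, J. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Math. Program.*, 116, 2009.

Babichenko, Y. and Rubinstein, A. Communication complexity of Nash equilibrium in potential games. *FOCS*, 2020.

Beckner, W. Inequalities in Fourier analysis. *Ann. of Math.*, 102, 1975.

Bitansky, N., Paneth, O., and Rosen, A. On the cryptographic hardness of finding a Nash equilibrium. *FOCS*, 2015.

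Hubáček, P. and Yogev, E. Hardness of continuous local search: Query complexity and cryptographic lower bounds. *SODA*, 2017.

Korhonen, J. H. and Alistarh, D. Towards tight communication lower bounds for distributed optimisation. *NeurIPS*, 2021.

Li, Z., Bao, H., Zhang, X., and Richtárik, P. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*, 2021.

Masiha, S., Kiyavash, N., and Thiran, P. Sharp first-order lower bounds under α-Polyak–Łojasiewicz conditions. arXiv:2606.28278, 2026.

Mishchenko, K., Gorbunov, E., Takáč, M., and Richtárik, P. Distributed learning with compressed gradient differences. arXiv:1901.09269, 2019.

Nisan, N. and Wigderson, A. Rounds in communication complexity revisited. *SIAM J. Comput.*, 22, 1993.

Ou, W. Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization. arXiv:2612.42959, 2027.

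Peng, Y., Tang, Z., and Jia, W. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

Tran-Dinh, Q., Pham, N. H., Phan, D. T., and Nguyen, L. M. FedDR: Randomized Douglas–Rachford splitting algorithms for nonconvex federated composite optimization. *NeurIPS*, 2021.

Tsitsiklis, J. N. and Luo, Z.-Q. Communication complexity of convex optimization. *J. Complexity*, 3, 1987.

Tyurin, A. Proving the limited scalability of centralized distributed optimization via a new lower bound construction. arXiv:2506.23836, 2025.

Vavasis, S. A. Black-box complexity of local minimization. *SIAM J. Optim.*, 3, 1993.

Yue, P., Fang, C., and Lin, Z. On the lower bound of minimizing Polyak–Łojasiewicz functions. *COLT*, 2023.

Zhang, X., Hong, M., Dhople, S., Yin, W., and Liu, Y. FedPD: A federated learning framework with adaptivity to non-IID data. *IEEE Trans. Signal Process.*, 69, 2021.

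Zhou, H., Liu, C., and Suzuki, T. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689, 2026.

## A. Proofs of results in Sections 2 and 3

### A.1. Proof of Lemma 2.3

Suppose the bound fails at $x$. Choose $\lambda<1-\alpha$ with $\Delta(x)^{1-\alpha}/\lambda<d(x,\mathcal X^*)$. Ekeland's principle gives a point $y\notin\mathcal X^*$ with $\Delta(y)\le\Delta(x)$ that minimizes $\Delta^{1-\alpha}+\lambda\|\cdot-y\|$. By the chain rule, $d(0,\partial\Psi(y))\le\lambda\Delta(y)^\alpha/(1-\alpha)$. This contradicts (2). ∎

### A.2. Proof of Theorem 3.1

Consider iteration $t$, and let $e=v-\sum_i\nabla f_i(y^t)$ and $\Delta=\Delta(y^t)$. A subscript $+$ denotes the next value. Convexity of $g$ and smoothness give
$$\Delta_+\le\Delta-51\kappa D^2+\|e\|^2/(2\kappa).\tag{3}$$
The samples and roundings are independent and unbiased. Hence, conditionally on the past,
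$$\mathbb E\|e_+\|^2\le\Big(1-\frac1B\Big)\|e\|^2+\frac{5\kappa^2D^2}{4B}+\frac{\kappa^2(r+D)^2}{4pB},$$
$$\mathbb Er_+^2=\Big(1-\frac3{4B}\Big)(r+D)^2\le\Big(1-\frac1{4B}\Big)r^2+3BD^2.$$
Define $W=\Delta+B\|e\|^2/\kappa+4\kappa Br^2/p$. Using $B^2\le4p$ and then (3), we obtain $\mathbb EW_+\le W-Z$, where
$$Z:=\Delta-\Delta_+-50\kappa D^2+\frac{\|e\|^2}\kappa+\frac{\kappa r^2}{2p}\ \ge\ \kappa D^2+\frac{\|e\|^2}{2\kappa}+\frac{\kappa r^2}{2p}.$$
Since $B\le2\kappa$, this implies $W\le\Delta_++C\kappa Z$. Moreover $d(0,\partial\Psi(y^{t+1}))\le\|e\|+53\kappa D$, so (2) gives $\min\{\Delta_+,1\}^{2\alpha}\le C\kappa Z$. Therefore
$$\mathbb EW_+\le W-(c/\kappa)\min\{W,1\}^{2\alpha}.\tag{4}$$

The initial refreshes give $r\le\sqrt p/(2\kappa)$ and $\mathbb E\|e\|^2\le\kappa^2r^2/p$, so $\mathbb EW_0\le4$. Put $\varepsilon_1=\frac1{10}((1-\alpha)\varepsilon)^{1/(1-\alpha)}$ and
$$\Phi(w)=\int_0^w\max\{\varepsilon_1,\min\{x,1\}\}^{-2\alpha}\,dx.$$
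This function is concave. By (4), $\Phi(W)$ drops by at least $c/\kappa$ in expectation while $W>\varepsilon_1$. The first time that $W\le\varepsilon_1$ therefore has mean at most $C\kappa\Phi(4)\le C\kappa\Gamma(\varepsilon)$, and exceeds ten times this bound with probability at most $1/10$.

After that time, the nonnegative supermartingale $W$ ever exceeds $10\varepsilon_1$ with probability at most $1/10$. Lemma 2.3 now gives the first claim.

The initialization costs $O(\kappa)$ rounds and $O(n\sqrt p\,\kappa)$ bits. An iteration costs at most $5n(B+p/B)\le15n\sqrt p$ bits in expectation. Stopping at ten times the expected total adds at most $1/10$ to the failure probability. ∎

## B. Details and proofs of results in Section 4

In B.1–B.3, $c$ and $C$ are absolute constants. The parameter $\Lambda$ is at least $\Lambda_0$, an absolute constant that is large compared with them. We take $n$ large and set
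$$m=\lfloor n/2\rfloor,\qquad d=\lfloor n/(C_0\log n)\rfloor,\qquad N=\lfloor\Lambda^{d/8}\rfloor,$$
with $C_0$ large. In particular, $\Lambda^{m/4}\ge N^4$.

### B.1. The hidden line

There are parties $0,1,\dots,q$. Let $\mathcal N$ be a maximal $1$-separated subset of the ball of radius $\Lambda\sqrt q$ in $\mathbb R^m$. Colour it greedily with $21^m$ colours so that distinct points of one colour are at distance at least $10$.

A *name* is a pair $(i,a)$ with *layer* $i\in\{0,\dots,T\}$ and $a\in\mathbb Z_N$, where $1\le T\le N^{1/10}$. Each name has an *entry* consisting of the following data.

- Each party $l\ge1$ holds $X_l\in[-\Lambda/\sqrt m,\Lambda/\sqrt m]^m$. We write $V=q^{-1/2}\sum_lX_l$, and $v$ for a nearest point of $\mathcal N$ to $V$.
- Party $0$ holds a colour $K$ and a table $\pi:\mathcal N\to\mathbb Z_N$.
- Parties $0$ and $1$ hold records $\rho^0,\rho^1\in\mathbb Z_{N^3}\times\mathbb Z_N^T$. The first coordinate is the *tag*, and the others are indexed by $0,\dots,T-1$.

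Under the *null law* all these data are independent. The colour $K$ has the law of the colour of $v$, and the rest are uniform.

Put $a_0=0$, and let $a_{i+1}=\pi(v)$, computed in the entry $(i,a_i)$. The names $(i,a_i)$ are *true*. To *plant* layer $i$, modify its true entry by setting $K$ to the colour of $v$ and
$$\rho^0=\rho^1+(0;a_0,\dots,a_{i-1},0,\dots,0).$$
Let $\mathbb P_i$ be the law in which the layers below $i$ are planted.

A sample of $\mathbb P_{T+1}$ is *valid* if $\|V\|\le\Lambda^2$ in every entry and the two tags agree only at true names. Hoeffding's lemma gives $\mathbb E\exp(m\|V\|^2/(4\Lambda^2))\le2^{m/2}$. Each entry thus violates validity with probability at most $2N^{-3}$, so validity has probability at least $1/2$. A *random line* is a sample of $\mathbb P_{T+1}$ conditioned on validity.

**Lemma B.1.** *Consider one planted entry and a protocol with at most $qm\le N^{1/10}$ bits. Suppose each of the two sides $\{0\}$ and $\{1,\dots,q\}$ then forms a list of at most $N^{2/3}$ values from its inputs and the transcript. Then $\pi(v)$ lies in one of the lists with probability at most $4N^{-1/3}$.*

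*Proof.* Fix the records and all the randomness of the protocol. For a given colour $K$, a transcript $\tau$ corresponds to a set $\Pi_{K,\tau}$ of tables and a product set $\mathcal R_\tau$ of vectors $(X_1,\dots,X_q)$. Write $|\cdot|$ for their uniform probabilities. For each $K$ we have $\sum_\tau|\Pi_{K,\tau}||\mathcal R_\tau|=1$.

For $q\ge2$ and $s=q/(q-1)$, the sharp Young inequality (Beckner, 1975) states that functions on $\mathbb R^m$ satisfy
$$\|h_1*\dots*h_q\|_\infty\le(s^{q-1}/q)^{m/2}\prod_l\|h_l\|_s\le(e/q)^{m/2}\prod_l\|h_l\|_s.$$
Apply it to the densities of the $X_l$, restricted to the factors of $\mathcal R_\tau$. A ball of radius $\sqrt q$ has volume at most $(2\pi eq/m)^{m/2}$. Thus, for every $w\in\mathcal N$,
$$\mathbb P(X\in\mathcal R_\tau,\ v=w)\le(4/\Lambda)^m|\mathcal R_\tau|^{1-1/q}.$$
For $q=1$ this follows directly from the volume bound.

Let $\nu$ be the law of $v$ given $(K,\tau)$, and let $\nu^*$ be its largest atom. There are at most $2^{qm}$ transcripts, so Hölder's inequality gives
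$$\mathbb E\nu^*\le(4/\Lambda)^m\sum_{K,\tau}\big(|\Pi_{K,\tau}||\mathcal R_\tau|\big)^{1-1/q}\le(168/\Lambda)^m\le N^{-8}.$$
Given $(K,\tau)$, the table $\pi$ is independent of $X$.

For the second side, let $\epsilon_w$ be the total variation distance of $\pi(w)$ from uniform, given $(K,\tau)$. Pinsker's inequality and superadditivity of relative entropy give $\sum_w\epsilon_w^2\le\log(1/|\Pi_{K,\tau}|)$. The right side has mean $I(\pi;K,\tau)\le qm$. By Cauchy–Schwarz, this side succeeds with probability at most
$$N^{-1/3}+\mathbb E\sum_w\nu(w)\epsilon_w\le N^{-1/3}+(qm\,\mathbb E\nu^*)^{1/2}\le N^{-1/3}+N^{-1}.$$

For the first side, fix $(K,\tau)$ with $\nu^*\le N^{-4}$, and fix $a$. By Hoeffding's inequality, a uniform table has $\nu(\pi^{-1}(a))>2/N$ with probability at most $e^{-2N^2}$. Take a union bound over $a,K,\tau$, and use $\mathbb P(\nu^*>N^{-4})\le N^{-4}$. This side succeeds with probability at most $2N^{-1/3}+N^{-1}$. ∎

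A *phase* is an interaction of at most $qm$ bits, followed by one round of simultaneous messages.

**Proposition B.2.** *Let $qm\le S:=N^{1/10}$. Suppose a protocol has at most $T-1$ phases, uses at most $S$ bits, and outputs at most $S$ candidates. On a random line, the candidates include $a_T$ with probability at most $N^{-1/10}$.*

*Proof.* Fix the randomness, extend the protocol arbitrarily to all inputs, and add empty phases so that there are $T$. Let $\Sigma_i$ consist of the transcript of the first $i$ phases and all data in layers below $i$. It determines $a_i$.

Under $\mathbb P_i$ and given $\Sigma_i$, the remaining data of the parties are independent. Each party's data have the null law conditioned on the set of data for which it would have sent its recorded messages.

Put $\epsilon=N^{-1/4}$. Call a side *light* if its conditioning set has null probability at least $\epsilon2^{-S}$. There are at most $2^S$ transcripts, so both sides are light with $\mathbb P_i$-probability at least $1-\epsilon$.

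The list of a light side consists of those $a$ for which its part of entry $(i,a)$ is more than $\epsilon$ from null in total variation. A side that is not light has an empty list. By Pinsker's inequality and superadditivity, a list has at most $(S+\log N)/\epsilon^2$ elements. For $i=T$, add the candidates to one list. All lists still have at most $N^{2/3}$ elements.

Call $\Sigma_i$ *good* if both sides are light and $a_i$ is in neither list. Then $\Sigma_0$ is good. We claim that
$$\mathbb P_{i+1}(\Sigma_{i+1}\text{ good})\ge\mathbb P_i(\Sigma_i\text{ good})-3\epsilon-4N^{-1/3}.\tag{5}$$

Fix a good $\Sigma_i$. Let $h_0,h_1$ be the conditional densities, relative to null, of the two sides' parts of entry $(i,a_i)$. Define an experiment $\mathbb Q$ as follows. Draw this entry from the planted law. Each party then privately draws its other data from their conditional law given $\Sigma_i$ and its own part of the entry, arbitrarily where that law is undefined.

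The density of $\mathbb P_{i+1}$ with respect to $\mathbb P_i$ is the planted density of this one entry. So $\mathbb P_{i+1}$ is obtained by integrating the measure $h_0h_1\,d\mathbb Q$ against $\mathbb P_i(d\Sigma_i)$. Each side's marginal in a planted entry is null, and
$$h_0h_1\ge1-(1-h_0)_+-(1-h_1)_+.$$
Hence the factor $h_0h_1$ lowers the $\mathbb Q$-probability of any event by at most $2\epsilon$.

A side's next list depends only on its own data and the transcript before the simultaneous round, because its message in that round does not depend on the other messages. Lemma B.1 therefore applies under $\mathbb Q$. Subtracting a further $\epsilon$ for lightness proves (5).

Finally, passing from $\mathbb P_T$ to $\mathbb P_{T+1}$ loses at most $2\epsilon$ in the same way. The success probability under $\mathbb P_{T+1}$ is thus at most $9TN^{-1/4}$. Conditioning on validity at most doubles it. ∎

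### B.2. Locks

Fix a $10$-separated set of at least $N^4$ *codewords* in the ball of radius $\Lambda-4$ in $\mathbb R^d$. It exists by a volume bound. We use it to encode names as $c_b$, tags as $c_t$, and pairs in $\mathbb Z_{N^3}\times\mathbb Z_N$ as $c_{t,r}$.

We need four elementary functions, all with Lipschitz gradients.

- $\theta(t)$ is $1$ for $t\le1$, is $\cos^2(\pi(t-1)/2)$ on $[1,2]$, and is $0$ for $t\ge2$. Note that $\theta'^2=\pi^2\theta(1-\theta)$.
- $\zeta_{a,b}(t)=1-\theta(1+\frac{t-a}{b-a})$ rises from $0$ at $a$ to $1$ at $b$.
- $\varphi(x)=\theta(\|x\|/2)$.
- $h:\mathbb R^d\to[0,1]$ is radial, nondecreasing, $(C/\Lambda)$-smooth, and zero for $\|x\|\le1/4$. Its slope is at most $1/(4\Lambda)$, with equality for $1/2\le\|x\|\le3\Lambda$.

We write $\partial_r$ for the derivative in a variable $z$ in the direction away from the relevant true codeword.

**Proposition B.3.** *Let $\Lambda^{200}\le E\le N$. There is an integer $k\in[E/(2\Lambda^{200}),E]$ such that every name $b$ in a layer $i\le T-k$ has a lock $H_b:\mathbb R^{n-3d}\times\mathbb R^d\to\mathbb R$. It has the following properties whenever all entries satisfy $\|V\|\le\Lambda^2$.*

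*(a) $H_b=H^0+H^1+H^{\rm lin}[V]$, where $H^l$ depends only on the data of party $l$, and $H^{\rm lin}$ is a fixed linear function of the vectors $V$. Both $H^0+H^{\rm lin}[V]$ and $H^1$ are nonnegative and $E$-smooth. Also $H_b\le1$ and $\|\nabla_zH_b\|\le1$.*

*(b) If $\|z\|\ge\Lambda$, then $\langle\nabla_zH_b,z\rangle\ge0$. If $\|w\|\ge1$, some unit vector $\nu$ has $\langle\nu,w\rangle\ge\|w\|/2$ and $\langle\nabla_wH_b,\nu\rangle\ge0$.*

*(c) Suppose the line is valid and $b$ is true. Let $c^*$ be the codeword of the true name in layer $i+k$. If $\|w\|\le1$, $\|z\|\le2\Lambda$ and $\|z-c^*\|\ge1$, then $\|\nabla_wH_b\|\ge\Lambda^{-5}$ or $\partial_rH_b\ge\Lambda^{-5}$.*

*Proof.* **Levels.** A level of energy $E\ge\Lambda^{200}$ has
$$M=\lceil E^{0.01}\rceil,\qquad\delta=1/M,\qquad E'=E/(M+12),$$
and calls a level of energy $E'$. The recursion ends at a base level with energy in $[\Lambda^{100},\Lambda^{200})$. There are $O(\log d)$ levels, and their values of $\delta$ sum to less than $1/100$. The base level advances one layer, and each higher level advances $M$ times as far as the one it calls. This gives the bounds on $k$.

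The vector $w$ is divided into blocks. A block introduced at energy $E$ is stored at scale $\sigma=E^{0.6}$: its coordinates in $w$ are $\sigma$ times the variable in the formulas below. Each block has a *home*, a ball or interval containing $0$. Let $Q$ be the product of the scaled homes.

**Registers.** A *register* with stride $k'$ is a triple of blocks $(z,u^0,u^1)$, each having as its home the ball of radius $\Lambda$ in $\mathbb R^d$. Party $l$'s *key* for the name $(i,a)$ consists of the tag and coordinate $i-k'$ of $\rho^l$, the latter taken to be $0$ if $i<k'$. Put
$$A^l(z)=\sum_b\varphi(z-c_b)\,c_{\mathrm{key}^l(b)}.$$
This map and its first two derivatives are $O(\Lambda)$. The register is *truthful* if $\|u^l-A^l(z)\|<1/2$ for $l=0,1$.

For a name $b$ and $a\in\mathbb Z_N$, define
$$e_{b,a}=\theta(\|z-c_b\|)\sum_t\sum_{r-r'=a}\varphi(u^0-c_{t,r})\,\varphi(u^1-c_{t,r'}).$$
These functions involve no private data. They have disjoint supports and bounded first and second derivatives. On a valid line and a truthful register, $e_{b,a}=\theta(\|z-c_b\|)$ if $b=(i,a_i)$ and $a=a_{i-k'}$, and $e_{b,a}=0$ for the other pairs with $b$ in layer $i\ge k'$.

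**Induction hypothesis.** At each level we construct $G_b(w,z)$ such that:

- (G1) $0\le G\le E$, and $G$ is $2$-smooth in $(w,\sigma z)$.
- (G2) $G$ is nondecreasing along the outward normal of any block outside its home. The same holds for $z$ when $\|z\|\ge\Lambda$.
- (G3) Suppose the line is valid, $b$ is true, all registers are truthful and $d(w,Q)\le1$. If $\|z\|\le2\Lambda$ and $\|z-c^*\|\ge1$, where $c^*$ is the true codeword to which this level advances, then
$$\partial_rG\ge E^{0.9}\big(1-\|\nabla_wG\|/\gamma\big).$$
Here $\gamma\in[1/2,1]$ depends only on the level.

**The base level.** Let $V,K,\pi$ belong to the entry $b=(i,a)$, and put $\varrho=10\Lambda^2$. There is one block $y\in\mathbb R^m$, whose home has radius $2\varrho$. Let $P$ be radial, nondecreasing and $C$-smooth, equal to $\|y\|^2/2$ for $\|y\|\le3\varrho$ and constant for $\|y\|\ge4\varrho$. Define
$$G=\frac E{\Lambda^5}\Big[20\Lambda^4+P(y)-\theta(\|y\|/\varrho)\langle y,V\rangle+\frac1{10}\sum_{v'}\varphi(y-v')\,h\big(z-c_{(i+1,\pi(v'))}\big)\Big],$$
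where $v'$ ranges over the points of $\mathcal N$ with colour $K$ and norm at most $\varrho$. Properties (G1) and (G2) are immediate, and $G$ is even $1$-smooth.

Suppose the $y$-gradient of the bracket has norm at most $1/2$. For $\varrho\le\|y\|\le3\varrho$ this is impossible, since $\nabla P$ dominates. Hence $\|y\|<\varrho$, and then $\|y-V\|<1$ and $\|y-v\|<2$. Only $v'=v$ contributes, so $\partial_rG=E/(40\Lambda^6)\ge E^{0.9}$. Otherwise $\|\nabla_wG\|\ge E^{0.3}$, while $\partial_rG\ge-E$. In both cases (G3) holds with $\gamma=1$.

**The inductive step.** Let $G'(w',\cdot)$ be the function of the called level, with constant $\gamma'$ and advance $k'$. Add a *clock* $s$ with home $[0,M+2]$, and two registers with stride $k'$. Write $z_j$ for the first block of register $j\bmod2$.

Put $e_0=1$ and $b_0=b$. For $1\le j\le M$, let $e_j$ be the sum of the functions $e_{b',a}$ over all $a$ and all $b'$ in layer $i+jk'$, evaluated on register $j\bmod2$. Where $e_j\ne0$, exactly one pair $(b',a)$ contributes. There we write $b_j=b'$ and $b_j^-=(i+(j-1)k',a)$.

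Choose profiles $\chi_j,\mu_j,\bar\mu_j:\mathbb R\to[0,1]$, with first derivatives $O(M)$ and second derivatives $O(M^2)$, as follows.

- $\chi_j$ is $1$ on $[j-\delta,j+1+\delta]$ and $0$ outside $[j-2\delta,j+1+2\delta]$, except that $\chi_0=1$ on all of $(-\infty,1+\delta]$.
- $\mu_j$ is $0$ up to $j+1-\delta$, rises to $1$ at $j+1$, and stays there until $j+1+2\delta$. For $j<M$ it then falls to $0$ at $j+2-2\delta$, with slope at least $-1/(1-5\delta)$, and remains $0$. The profile $\mu_M$ stays at $1$.
- $\bar\mu_j$ is $1$ on $[j-2\delta,j]$ and $0$ outside $[j-3\delta,j+\delta]$, except that $\bar\mu_0=\bar\mu_1=0$.

Let $\bar s\in[-2,M+4]$ be a nondecreasing $C$-smooth function of $s$ that equals $s$ on $[-1,M+3]$. Put $Y=\sum_j\chi_j(s)e_j$ and $U=\zeta_{1/3,2/3}(Y)$. With $\lambda=1$ for now, set
$$P_j=(1-7\delta)\big(G'_{b_j}(w',z_{j+1})/E'-1\big)\quad(j<M),\qquad P_M=\lambda\big(h(z-c_{b_M})-1\big),$$
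$$\frac G{E'}=M+9+\lambda+\delta\bar s-(\bar s+3)U+\sum_{j=0}^M\zeta_{2/3,3/4}(e_j)\Big[\mu_jP_j+\delta^3\bar\mu_j\big(h(z_{j-1}-c_{b_j^-})-1\big)\Big].\tag{6}$$
Thus the clock is pushed forward while a register holds the current true name, and backward otherwise. Where it would stall, the last sum pulls the other register to the neighbouring true name.

The bounds $0\le G\le E$ and (G2) follow term by term. For smoothness, note that at most one $\mu_j$ is nonzero at any time, and that $G'$ has gradient at most $2\sqrt{E'}$ by (G1). By the product rule, the smoothness constant of $G$ exceeds that of $G'$ by at most
$$CM\sqrt{E'}/\sigma+CM^3E'/\sigma^2\le\delta.$$
Summing over the levels gives (G1).

We prove (G3) with $\gamma=(1-8\delta)\gamma'$. Since $\partial_rG\ge0$, we may assume $\|\nabla_wG\|<\gamma$. All derivatives in the new variables are then smaller than $\sigma$.

We use the following observation. Suppose $j\ge1$, $\chi_j(s)>0$, and $z_j$ is at distance at least $1$ from its true codeword. Every term of (6) is nondecreasing in this distance, except possibly the term containing $P_{j-1}$. By (G3) for $G'$, that term contributes at least $-E'^{0.9}$ to the radial derivative of $G$ in $z_j$.

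*Case 1: $\zeta_{1/3,2/3}'(Y)\le\delta^4$.* Then $U$ is within $O(\delta^8)$ of $0$ or $1$, and
$$\partial_sG/E'=\delta-U+\sum_j\zeta_{2/3,3/4}(e_j)\mu_j'P_j+O(\delta^2).$$
The sum is at most $(1-7\delta)/(1-5\delta)\le1-2\delta$. If $U$ is near $1$, this gives $\partial_sG\le-E'\delta/2$. If $U$ is near $0$, then $\mu_j'>0$ implies $\chi_j=1$ and hence $e_j<2/3$. The sum is then nonnegative, and $\partial_sG\ge E'\delta/2$. Both conclusions contradict $|\partial_sG|<\sigma$.

*Case 2: $\zeta_{1/3,2/3}'(Y)>\delta^4$.* Then $1/3<Y<2/3$, and $\chi_je_j>1/6$ for some $j$. If $e_j<3/4$, the radial derivative in $z_j$ is at least $E'\delta^4/6-E'^{0.9}>\sigma$, a contradiction. So $e_j\ge3/4$ and $0<\chi_j<1$. There are three possibilities.

- Suppose $j\ge1$ and $s\in(j-2\delta,j-\delta)$. Then $\chi_{j-1}=1$, so $e_{j-1}<2/3$ and $j\ge2$. Since $\bar\mu_j=1$, the radial derivative in $z_{j-1}$ is at least $E'\delta^3/(4\Lambda)-E'^{0.9}>\sigma$.
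- Suppose $j<M$ and $s\in(j+1+\delta,j+1+2\delta)$. Then $\chi_{j+1}=\mu_j=1$ and $e_{j+1}<2/3$. By (G3) for $G'$, the radial derivative in $z_{j+1}$ is at least $E'^{0.9}(1-7\delta-\gamma/\gamma')=\delta E'^{0.9}>\sigma$.
- Otherwise $j=M$ and $\mu_M=1$.

The first two are contradictions, so
$$\|\nabla_wG\|<\gamma\quad\Longrightarrow\quad\partial_rG=\lambda E'/(4\Lambda)\ge E^{0.9}.\tag{7}$$
This completes the induction. At the outermost level we take $\lambda=M$ instead. The argument is unchanged, except that $G\le2E$ and the derivative in (7) is at least $E/(8\Lambda)$.

**Enforcing truthfulness.** For every register, introduced at energy $\tilde E$, add the penalty
$$\Lambda^2\tilde E\sum_{l=0,1}h(u^l-A^l(z)).$$
The penalties are $1$-smooth in $w$, satisfy (G2), and total at most $5\Lambda^2E$.

Let $d(w,Q)\le1$. The derivative of $G$ in $u^l$ is $O(\tilde E)$, while an untruthful block has penalty slope $\Lambda\tilde E/4$. So an untruthful register gives a $w$-gradient of norm at least $1$.

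On the open set where all registers are truthful, $G$ does not depend on the blocks $u^l$. Move along $\nabla_wG$, and move each $u^l$ by $DA^l$ applied to the motion of its block $z$. The penalties are constant to first order. Hence the penalized function has a $w$-gradient of norm at least $c\|\nabla_wG\|/\Lambda$.

**Rescaling.** We have used $m+O(d\log d)\le n-3d$ coordinates. Give the unused ones the home $\{0\}$. Add a nondecreasing $1$-smooth function of $d(w,Q)$ that vanishes on $Q$. Choose its slope to be at most $\Lambda^{-2}$, equal to $\Lambda^{-2}$ on $[1,E]$, and zero beyond $2E$. Call the total $\tilde G$, and put
$$H_b(w,z)=\tilde G(Ew,z)/(\Lambda^3E).$$

For (a), let $H^1$ collect the penalties with $l=1$. The vectors $V$ enter linearly at the base level, and the factors multiplying $G'$ in (6) involve no private data. Part (b) follows from (G2), with $\nu$ the outward normal of $Q$, since $Q$ lies in the ball of radius $E/2$. For (c), use (7) and the penalties when $d(Ew,Q)\le1$. Otherwise use (G2) and the slope $\Lambda^{-2}$. ∎

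### B.3. Nesting the locks

Fix $\beta\ge2$, $E\ge\Lambda_0^{200}$, and a sequence starting at $\Lambda_0$ with $\Lambda_j\le\Lambda_{j+1}\le\Lambda_j^2$. Put
$$R_j=\Lambda_j^{20},\qquad\ell_0=1,\qquad\ell_{j+1}=\ell_j/R_j.$$
*Stage $j$* uses the locks of Proposition B.3 with parameter $\Lambda_j$ and an admissible energy $E_j\le E\ell_j^{2-\beta}$, on a valid line. It either starts a new line, or continues the line of stage $j-1$ from the layer where that stage ends. In the second case $\Lambda_j=\Lambda_{j-1}$.

**Proposition B.4.** *There is a function $F=F^0+F^1+F^{\rm lin}[V]$ on $\mathbb R^n$, whose parts depend on the data as in Proposition B.3(a), with the following properties.*

*(a) Whenever all $\|V\|\le\Lambda^2$ on each line, $F^0+F^{\rm lin}[V]$ and $F^1$ are nonnegative, $CE$-smooth, and at most $C\Lambda_0^3$ at the origin.*

*(b) $F$ vanishes at a point $x^*$. For each $x\ne x^*$ there is $k\ge0$ such that*
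$$\min\{F(x),1\}\le\Lambda_k^{22\beta}\ell_k^\beta,\qquad\|\nabla F(x)\|\ge\Lambda_k^{-20\beta}\ell_k^{\beta-1}.\tag{8}$$

*(c) Any point within $\ell_j$ of $x^*$ determines, without further data, the true name that ends stage $j$.*

*Proof.* **Construction.** Write $x=(\xi,w)$ with $\xi=(z,u^0,u^1)\in\mathbb R^{3d}$. The *centers* of stage $j$ are the points $(c_b,c_t,c_t)$, where $b$ is in its last layer and $t$ is a tag. The true center $o_j^*$ has the true name and its common tag. Let $D(\xi)$ be the distance to the centers. Define $A^l$ as before, with tags in place of keys.

Let $\omega$ be a nondecreasing $1$-smooth function that vanishes on $[0,\Lambda_j]$. Its slope is at most $\varpi_j:=\Lambda_j^{-7}/R_{j-1}$, with equality beyond $2\Lambda_j$. Here $R_{-1}=1$. Put
$$L(\xi,w)=\Lambda_j\big(1-\theta(D)\big)+\zeta_{1.6,1.8}(D)\,H(w,z)+\Lambda_j^3\sum_{l=0,1}h(u^l-A^l(z))+\sum_{y\in\{z,u^0,u^1\}}\omega(\|y\|).$$
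We call its four parts the well, the lock, the penalties and the wall.

A *cell of depth $j$* is a sequence of centers $(o_0,\dots,o_{j-1})$. It has coordinates $\xi_0=\xi$ and $\xi_{i+1}=R_i(\xi_i-o_i)$. Its lock starts at the name in $o_{j-1}$ if the line continues, and at $(0,0)$ otherwise. We omit party $l$'s penalty from the cell if some $o_i$ disagrees with that party's tag for the name in $o_i$.

Let $\psi(0)=\psi'(0)=0$. Let $\psi'$ interpolate linearly the values $\psi'(\ell_j)=\Lambda_j^{-6}\ell_j^{\beta-1}$ and be constant on $[1,\infty)$. Define
$$F(\xi,w)=\psi(\|w\|)+\sum_{j\ge0}\ell_j^\beta\sum_{\text{cells of depth }j}\Big(1-\zeta_{1.4,1.6}\big(\|\xi_j\|/R_{j-1}\big)\Big)L(\xi_j,w/\ell_j),\tag{9}$$
where the cutoff factor is omitted for $j=0$.

**Smoothness.** Cells of equal depth have disjoint supports. A term of depth $j$ has smoothness constant at most $C\ell_j^{\beta-2}E_j\le CE$, and its $\xi$-gradient is at most $C\Lambda_j^3\ell_j^{\beta-1}$. Its value is at most $3\Lambda_j^3\ell_j^\beta$, apart from the wall at depth $0$.

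On the support of a cell of depth $j+2$ we have $\|\xi_j-o_j\|<1/4$. There the term of depth $j$ vanishes, except for the penalty of a party that disagrees with $o_j$. Because of the omitted penalties, this exception occurs at most once for each party. So at most four terms are nonzero at any point.

The partial sums are therefore $CE$-smooth and converge uniformly. Letting $F^1$ collect all penalties of party $1$, including those in the locks, we obtain (a).

The true cells shrink to a point $\xi^*$, at which $\|\xi_j-o_j^*\|<1/4$ for every $j$. Thus $F$ vanishes at $x^*=(\xi^*,0)$. Successive rounding to the nearest center proves (c).

**The gradient.** Let $j\le\infty$ be maximal such that $\|\xi_i-o_i^*\|<1.3$ for all $i<j$, in the coordinates of the true cells.

*Case 1: $\|w\|>\ell_j$, where $\ell_\infty=0$.* At most one lock has a nonzero factor in (9), and its depth is at least $j$. Proposition B.3(b) gives $\|\nabla F\|\ge\psi'(\|w\|)/2$.

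In the remaining cases $j$ is finite. Terms of depth below $j-1$ vanish nearby. The term of depth $j-1$ is nondecreasing in the norm of each block of $\xi_j$, and vanishes when $\|\xi_j\|\le R_{j-1}/4$. We write $\Lambda=\Lambda_j$ and measure derivatives in units of $\ell_j^{\beta-1}$. In these units, all terms deeper than $j$ together have $\xi$-gradient at most $1$.

*Case 2: some block of $\xi_j$ has norm at least $2\Lambda$.* The deeper terms vanish, and every term is nondecreasing in that norm. The wall gives a derivative of at least $\varpi_j\ge\Lambda^{-27}$.

*Case 3: $\|w\|\le\ell_j$, and all blocks of $\xi_j=(z,u^0,u^1)$ have norm below $2\Lambda$.* If $\xi_j$ is untruthful, the derivative in some $u^l$ is at least $\Lambda^2/4-C\Lambda$. So assume that it is truthful. By validity, only $o_j^*$ can be within distance $2$ of $\xi_j$. By maximality of $j$, we have $D\ge1.3$.

If $D\le1.9$, move away from $o_j^*$. The well contributes at least $c\Lambda$ to the derivative, the penalties contribute at least $0$, and the rest contributes at least $-C$.

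If $D>1.9$, the lock has factor $1$ nearby and the deeper terms vanish. Also $\|z-c^*\|\ge1$, since otherwise $D^2\le3/2$. Apply Proposition B.3(c). In its first alternative, the $w$-gradient has norm at least $\Lambda^{-5}-\Lambda^{-6}$.

In its second alternative, let $\hat z$ be the unit vector pointing away from $c^*$, and move along $(\hat z,DA^0\hat z,DA^1\hat z)$. This direction has norm $O(\Lambda)$ and keeps the penalties constant to first order. It does not decrease the well, because $DA^l=0$ where $D<2$. The gradient thus has norm at least $c\Lambda^{-6}-C\varpi_j\ge\Lambda^{-7}$.

To conclude, let $k\le j$ be maximal with $\|w\|\le\ell_k$, taking $k=0$ if $\|w\|>1$. It is finite for $x\ne x^*$. If $k<j$, Case 1 gives $\|\nabla F\|\ge\psi'(\ell_{k+1})/2$. If $k=j$, the three cases give $\|\nabla F\|\ge\Lambda_k^{-27}\ell_k^{\beta-1}$. Both imply the second bound in (8).

The first bound is trivial for $k=0$. For $k\ge1$, only depths at least $k-1$ contribute, so $F\le\Lambda_k^4\ell_{k-1}^\beta\le\Lambda_k^{22\beta}\ell_k^\beta$. ∎

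### B.4. Proof of Theorem 4.1

Constants may now depend on $\alpha$ and $\Lambda_0$.

**Distributing $F$.** By linearity,
$$F=F^0+F^1+q^{-1/2}\sum_{l=1}^qF^{\rm lin}[X_l].$$
Apply Proposition B.4(a) with $V=0$ and with $V=X_l$. It shows that $F^0$, $F^1$ and each $F^{\rm lin}[X_l]$ are $CE$-smooth. Their gradients at $0$ are at most $CE$, because a nonnegative $L$-smooth function $f$ satisfies $\|\nabla f\|^2\le2Lf$.

For (i), take $q=\lfloor(p+1)/3\rfloor$. Parties $0$ and $1$ each divide their terms equally among $q$ agents. Every other party is a single agent, and any remaining agents receive zero. Each loss is then $(CE/\sqrt p)$-smooth.

For (ii), take $q=1$ and give each of the two parties about half of the agents. Each loss is then $(CE/p)$-smooth. In both cases the same bound holds for the gradient at $0$, and the parties can simulate any protocol of the agents.

**The KL inequality.** Take $\beta=1/(1-\alpha)$ and $\Lambda_j\equiv\Lambda_0$. Since $\alpha\beta=\beta-1$, (8) gives $\|\nabla F\|\ge c\min\{F,1\}^\alpha$. For suitable constants $C_1,C_2$, the problem
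$$\Psi(x)=F(C_2x)/C_1$$
therefore lies in $\mathcal K(n,p,\alpha,\kappa)$. Here we take $E=c\kappa/\sqrt p$ in (i) and $E=c\kappa$ in (ii). The assumptions on $\kappa$ ensure $E\ge\Lambda_0^{200}$. By (8), the stationary point is unique.

**The line.** Let $J$ be maximal with $\ell_J\ge C_2\varepsilon$. Place stages $0,\dots,J$ consecutively on one random line, with $E_j=E\ell_j^{2-\beta}$. Give each later stage an independent random line and energy $\Lambda_0^{200}$. The first line has length
$$T=\Theta\Big(E\sum_{j\le J}\ell_j^{2-\beta}\Big)=\Theta(E\,\Gamma(\varepsilon)).$$
Since $N\ge\exp(c'n/\log n)$ for an absolute $c'>0$, the size conditions of Propositions B.2 and B.3 hold if the constant $c$ in the theorem is small enough.

A protocol of accuracy $\varepsilon$ finds $a_T$ with probability at least $2/3$, by Proposition B.4(c). The other lines may be treated as shared randomness. If the protocol uses at most $N^{1/10}$ bits, Proposition B.2 shows that it cannot be divided into $T-1$ phases.

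Every block of $qm$ bits is a phase. In (i), the protocol therefore uses more than $qm(T-1)\ge c\,n\sqrt p\,\kappa\Gamma(\varepsilon)$ bits. Every round is also a phase. In (ii), it therefore uses at least $T\ge c\kappa\Gamma(\varepsilon)$ rounds. ∎

### B.5. Proof of Theorem 4.2

Choose $\beta\in(2,1/(1-\alpha))$ close to the upper endpoint, and then a small $\iota\in(0,1/20)$, so that $200\iota<\beta-2$ and
$$\alpha\beta(1-22\iota)\ge\beta-1+20\beta\iota,\qquad\frac{1+20\iota}{\beta-2-200\iota}<\frac{1-\alpha}{2\alpha-1}+\eta.\tag{10}$$
This is possible because $\alpha\beta>\beta-1$.

Set $q=1$, $E=\Lambda_0^{200}$, $\Lambda_j=\Lambda_0\ell_j^{-\iota}$ and $E_j=E\ell_j^{2-\beta}$. Then
$$\Lambda_{j+1}=\Lambda_j^{1+20\iota},\qquad\Lambda_j^{200}\le E_j\le\Lambda_j^{200+\beta/\iota}.$$
Write $N_j=\lfloor\Lambda_j^{d/8}\rfloor$. If $n$ is large enough, then $E_j^{k_0+1}\le N_j^{1/20}$ for every $j$.

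Give each stage an independent random line. Its length $T_j$ satisfies
$$\tfrac12\ell_j^{-(\beta-2-200\iota)}\le T_j\le E_j.$$
By (8) and the first inequality in (10), $\|\nabla F\|\ge c\min\{F,1\}^\alpha$. Distribute and rescale $F$ as in B.4. This gives one random problem in $\mathcal K(n,p,\alpha,\kappa)$, with $\kappa$ independent of $n$ and $p$. From now on $x^*$ denotes its unique stationary point.

Fix a protocol. For large $j$, its first $T_j-1$ rounds use at most $N_j^{1/10}$ bits. Decode all its estimates from these rounds into candidates for the end of line $j$. Propositions B.2 and B.4(c) give
$$\mathbb P\Big(\min_{t<T_j}\|y^t-x^*\|\le\ell_j/C_2\Big)\le N_j^{-1/10}.$$
These probabilities are summable. By Borel–Cantelli, almost surely only finitely many of the events occur.

Given a large $t$, take the least $j$ with $\frac12\ell_j^{-(\beta-2-200\iota)}>t$. Then $t<T_j$, and
$$\|y^t-x^*\|>\frac{\ell_j}{C_2}=\frac{\ell_{j-1}^{1+20\iota}}{C_2\Lambda_0^{20}}\ge c\,t^{-(1+20\iota)/(\beta-2-200\iota)}.$$
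The second inequality in (10) completes the proof. ∎
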